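\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\newcommand{\keywords}[1]{\par\vspace{0.5em}\noindent\textbf{Keywords:} #1}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\eR}{\widehat{\mathfrak{R}}_n^m}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\top}
\allowdisplaybreaks

\begin{document}
\title{On Generalization from Norms and Determinants Alone\\ in Multi-Task Deep Learning}
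\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman-based generalization bounds are expressed through norms and determinants, but they need activations whose smoothness grows with the width. This paper asks what the norm and the determinant guarantee by themselves. For all bi-Lipschitz maps of $\R^d$ whose Jacobian has norm at most $C$ and absolute determinant at least $D$, followed by $m$ linear outputs, it determines the worst-case Rademacher complexity up to absolute constants. Width and depth enter only through the ratio $C^d/D$. Relative accuracy $\gamma$ requires $(C^d/D)^{\Theta(1/\gamma^2)}$ samples with few tasks and $(C^d/D)^{\Theta(1/\gamma)}$ samples with many. The method also bounds networks with a Sobolev final map, without activation Koopman norms or restriction constants.

\keywords{Deep learning $\cdot$ Rademacher complexity $\cdot$ Jacobian determinant $\cdot$ Multi-task learning.}
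\end{abstract}

\section{Introduction}\label{sec1}
A generalization bound for large networks should be governed by quantities that can stay moderate as the width grows. Norm-based bounds achieve this by using the elementwise form of the activations \cite{BFT,GRS,Shamir}. Hashimoto et al.\ \cite{H24} took another route, writing a network as a product of Koopman operators on Sobolev spaces. Mohammadigohari et al.\ \cite{source} carried this approach to multi-task networks with weights in
\[
\mW^{C,D}=\{W\in\R^{d\times d} : \|W\|\le C,\ |\det W|\ge D\}
\]
and with bi-Lipschitz activations that need not be elementwise. Their bound is the product of a norm-to-determinant ratio and the Koopman norms of the activations on $H^s(\R^d)$, $s>d/2$. The latter are finite only if the activations have more than $d/2$ weak derivatives. Remark~2(i) of \cite{source} proposes to replace them, for elementwise activations, by first derivatives and Jacobian determinants, and the conclusion of \cite{source} suggests treating several layers as one map.

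Together, these two suggestions lead to a question. \emph{If all that is known of an invertible network is that its Jacobian lies in $\mW^{C,D}$, does it generalize at a rate independent of the width?} The norm alone is not enough, since $1$-Lipschitz functions fit arbitrary signs with a constant margin on $d$ orthonormal inputs. We show that the one additional inequality on the determinant is enough, and we find the exact rate. Write $\Lambda=\log(C^d/D)$. The \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{A Sharp Width-Independent Bound.} For $n$ inputs of norm at most $R$ and $m$ linear outputs, the largest Rademacher complexity over all widths is, up to absolute constants,
\[
CR\sqrt m\,\min\Bigg\{1,\ \sqrt{\frac mn}+\frac{\Lambda}{\sqrt{(\Lambda+\min\{m,\log n\})\log n}}\Bigg\}
\]
(Corollary~\ref{cor:law}). The last term is attained with one fixed activation and one trainable bias.

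\item \textbf{A Gain from Many Tasks.} For $1\le\Lambda\le\log n$, the last term is of order $\sqrt{\Lambda/\log n}$ for one task and of order $\Lambda/\log n$ for $m\ge\log n$ tasks. The relative rate is thus squared.

\item \textbf{Sobolev Final Maps without Smooth Activations.} For the multi-task kernels of \cite{source}, we bound the complexity through $\Lambda$ and the modulus of continuity of the kernel (Theorem~\ref{thm:sob}).

\item \textbf{Injective and Singular Weights.} Injective layers need no restriction constant. With linear outputs, the determinants of the weights can be dropped, and only those of the activations remain (Corollary~\ref{cor:net}).
\end{itemize}

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} fixes the setting. The results and their proofs are in Section~\ref{sec4}, and Section~\ref{sec5} lists what remains open.

\section{Related Works}\label{sec2}
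\textbf{Koopman-based generalization bounds:} The bounds of \cite{H24,source} have rate $n^{-1/2}$ and contain the Sobolev Koopman norms of the activations. The sequel \cite{M26} removes the smoothness exponent in a Brownian space, for networks of width one. Hashimoto et al.\ \cite{H25} work on $L^2$, where only Jacobian determinants appear. Their result concerns a Gaussian smoothing of the network, and its constant diverges as the smoothing is removed. We also smooth, but we show that the resulting error is bounded uniformly in the input and in the dimension, so that our bounds apply to the network itself. To our knowledge, no width-independent bound of any rate was known for our class.\\[4pt]
\textbf{Norm-based and multi-task bounds:} The estimates of \cite{BFT,GRS} and the recent one of Shamir \cite{Shamir} involve Frobenius or $(2,1)$-norms, which grow with the width for orthogonal weights. For general Lipschitz activations, Magen and Shamir \cite{MS} proved that a unit Frobenius bound on the first layer gives sample complexity between $\exp(\Omega(\gamma^{-2}))$ and $\exp(O(\gamma^{-2}\log(1/\gamma)))$, and that operator norms give no size-independent bound. Their class embeds in ours, and Theorem~\ref{thm:upper} closes their gap (Remark~\ref{rem}(ii)). The idea of storing all sign patterns in one activation comes from \cite{DG,MS}. Multi-task bounds such as \cite{MPR} start from a complexity estimate for the shared representation, which is the unknown quantity here.\\[4pt]
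\textbf{Rigidity and Gaussian smoothing:} Maps whose Jacobians are close to rotations are close to rigid motions \cite{John,FJM}, with constants that depend on the dimension. Lemma~\ref{lem} is an estimate of this kind, obtained from the maximum-entropy property of the Gaussian and the Hermite expansion. Related entropy and variance comparisons for contractions appear in \cite{Ais,CF}. The $\chi^2$ estimate for smoothed empirical measures in the proof of Theorem~\ref{thm:upper} follows the method of \cite{Gold}.

\section{Preliminaries}\label{sec3}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The Jacobian of a Lipschitz map $u$ is $J_u$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only. Throughout, $n\ge3$ and $m_n=\min\{m,\log n\}$. If $\|W\|\le1$, then $W$ is the upper left block of the orthogonal matrix
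\begin{equation}\label{eq:dil}
Q(W)=\begin{pmatrix}W&(I-WW^\T)^{1/2}\\ (I-W^\T W)^{1/2}&-W^\T\end{pmatrix},
\end{equation}
its Halmos dilation.

\subsection{Vector-valued Rademacher complexity}
\begin{definition}
Let $\eps_1,\dots,\eps_n$ be independent and uniform on $\{\pm1\}^m$. For a class $\F$ of $\R^m$-valued functions and a sample $x_1,\dots,x_n$, set
\[
\eR(\F)=\E\sup_{f\in\F}\frac1n\Big|\sum_{i=1}^n\langle\eps_i,f(x_i)\rangle\Big| .
\]
\end{definition}
A matrix $M$ with $m$ rows has $\|M\|_*\le\sqrt m\|M\|_F$. For $\|x_i\|\le1$, second moments therefore give
\begin{equation}\label{eq:aff}
\E\sup_{\|a\|\le\alpha,\ \|A\|\le1}\frac1n\Big|\sum_{i=1}^n\langle\eps_i,a+Ax_i\rangle\Big|\le\alpha\sqrt{\frac mn}+\frac m{\sqrt n},
\end{equation}
and the same holds for standard Gaussian vectors of $\R^m$ in place of the $\eps_i$.

\subsection{Gaussian smoothing}
Let $Z$ be a standard Gaussian vector in $\R^d$, and let $L^2$ refer to its law. We use the following standard facts for Lipschitz maps $u$ on $\R^d$ (see \cite[Chapter~1]{Nualart}).
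\begin{enumerate}[(G1)]
\item $\E\|u(Z)-\E u(Z)\|^2\le\E\|J_u(Z)\|_F^2$. If $\E u(Z)=0$ and $\E J_u(Z)=0$, then $u$ is orthogonal in $L^2$ to all affine maps, and $\E\|u(Z)\|^2\le\frac12\E\|J_u(Z)\|_F^2$.
\item If $u$ takes values in $\R^d$, then $\langle Z,u(Z)\rangle-\Tr J_u(Z)$ has mean zero and second moment at most $\E\|u(Z)\|^2+\E\|J_u(Z)\|_F^2$.
\item For $\tau>0$, let $\ee_x(z)=\exp(\langle x,z\rangle/\tau-\|x\|^2/2\tau^2)$. Then $\E u(x+\tau Z)=\E[u(\tau Z)\ee_x(Z)]$ and $\|\ee_x\|_{L^2}^2=e^{\|x\|^2/\tau^2}$.
\item The likelihood ratio of a pair of standard normal variables with correlation $\theta$ to an independent pair has second moment $(1-\theta^2)^{-1}$ under the independent law (Mehler's formula).
\end{enumerate}

\subsection{Problem Setup}
As in \cite{source}, a network is $f=\mK_\Phi g=g\circ\Phi$, where $g$ takes values in $\R^m$ and
\begin{equation}\label{eq:net}
\Phi=b_L\circ W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ b_1\circ W_1 .
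\end{equation}
Here $W_l\in\R^{d_l\times d_{l-1}}$, the $b_l$ are translations, and $\sigma_l$ is a bi-Lipschitz bijection of $\R^{d_l}$. Suppose that all widths equal $d$. Bounds on the norms and determinants of the Jacobians multiply under composition, and we keep only the resulting information $J_\Phi\in\mW^{C,D}$. For inputs of norm at most $R$, passing to $\Phi(R\,\cdot)/(CR)$ makes $C=R=1$ and preserves $\Lambda=\log(C^d/D)$.

\begin{definition}
For $\Lambda\ge0$, let $\mD_d(\Lambda)$ be the set of bi-Lipschitz bijections $\Phi$ of $\R^d$ with $\|J_\Phi\|\le1$ and $|\det J_\Phi|\ge e^{-\Lambda}$ almost everywhere. Let
\[
\F_d(\Lambda)=\{f=V\circ\Phi:\ \Phi\in\mD_d(\Lambda),\ V\in\R^{m\times d},\ \|V\|\le1,\ \|f(0)\|\le1\},
\]
and let $\RR(n,m,\Lambda)$ be the supremum of $\eR(\F_d(\Lambda))$ over all $d$ and all samples in the unit ball of $\R^d$.
\end{definition}
The maps in $\mD_d(\Lambda)$ are $1$-Lipschitz, so $\RR(n,m,\Lambda)\le2\sqrt m$.

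\section{Norm--Determinant Bounds of Multi-task Rademacher Complexity}\label{sec4}
Samples lie in the unit ball unless stated otherwise. Write
\[
\Phi_\tau(y)=\E\,\Phi(y+\tau Z),\qquad A_\tau(y)=J_{\Phi_\tau}(y)=\E J_\Phi(y+\tau Z).
\]
Smoothing can move a $1$-Lipschitz map by an amount of order $\tau\sqrt d$. The next lemma shows that, on $\mD_d(\Lambda)$, the number $2\Lambda$ takes the place of the dimension.

\begin{lemma}\label{lem}
Let $\Phi\in\mD_d(\Lambda)$, $\tau>0$ and $x,y\in\R^d$. Then $\|A_\tau(y)\|\le1$, and
\begin{enumerate}[(a)]
\item $\|\Phi(x)-\Phi_\tau(y)\|^2\le\|x-y\|^2+2\Lambda\tau^2$;
\item $\E\|\Phi(y+\tau Z)-\Phi_\tau(y)-\tau A_\tau(y)Z\|^2\le2\Lambda\tau^2$;
\item $\|A_\tau(y)-O\|_F^2\le d-\|A_\tau(y)\|_F^2\le4\Lambda$, where $O$ is an orthogonal polar factor of $A_\tau(y)$;
\item $\|A_\tau(x)-A_\tau(y)\|_F\le2\sqrt\Lambda\,\|x-y\|/\tau$.
\end{enumerate}
\end{lemma}
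\begin{proof}
The matrix $A=A_\tau(y)$ is an average of contractions, so $\|A\|\le1$. Let $X=y+\tau Z$. Integrating the density of $N(\Phi_\tau(y),\tau^2I)$ and changing variables through $\Phi$ gives
\[
\E\Big[\exp\Big(\frac{\|Z\|^2}2-\frac{\|\Phi(X)-\Phi_\tau(y)\|^2}{2\tau^2}\Big)|\det J_\Phi(X)|\Big]=1 .
\]
By Jensen's inequality,
\begin{equation}\label{eq:var}
\E\|\Phi(X)-\Phi_\tau(y)\|^2\ge\tau^2(d-2\Lambda).
\end{equation}
Since $\Phi$ is $1$-Lipschitz,
\[
\|\Phi(x)-\Phi_\tau(y)\|^2+\E\|\Phi(X)-\Phi_\tau(y)\|^2=\E\|\Phi(X)-\Phi(x)\|^2\le\|x-y\|^2+\tau^2d .
\]
Subtracting \eqref{eq:var} proves (a).

Let $\tau^2v$ be the left side of (b). By (G1) and \eqref{eq:var}, we have $\|A\|_F^2+v\ge d-2\Lambda$ and
\[
2v\le\E\|J_\Phi(X)-A\|_F^2\le d-\|A\|_F^2\le2\Lambda+v .
\]
Hence $v\le2\Lambda$ and $d-\|A\|_F^2\le4\Lambda$. The first inequality in (c) follows from $(1-s)^2\le1-s^2$ for the singular values $s\in[0,1]$ of $A$. Finally, the derivative of $A_\tau$ at $y$ in a unit direction $w$ is $\tau^{-1}\E[\langle w,Z\rangle(J_\Phi(X)-A)]$. The Cauchy--Schwarz inequality gives (d).
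\end{proof}

\subsection{Bound for invertible networks}
\begin{theorem}\label{thm:upper}
For all $n\ge3$, $m\ge1$ and $\Lambda\ge0$,
\begin{align}
\RR(n,m,\Lambda)&\le\frac{2m}{\sqrt n}+3\sqrt{\frac{2m\Lambda}{\log n}},\label{eq:few}\\
\RR(n,m,\Lambda)&\lesssim\frac m{\sqrt n}+\Lambda\sqrt{\frac{m}{m_n\log n}} .\label{eq:many}
\end{align}
\end{theorem}
\begin{proof}[Proof of \eqref{eq:few}]
Take $\tau^2=1/\log n$, $A=A_\tau(0)$ and $r(z)=\Phi(\tau z)-\Phi_\tau(0)-\tau Az$. By (G3), $\Phi_\tau(x)=\Phi_\tau(0)+Ax+\E[r(Z)\ee_x(Z)]$. Lemma~\ref{lem}(a) bounds $\|\Phi-\Phi_\tau\|$ at $x$ and at $0$, so $f=V\circ\Phi$ satisfies
\[
f(x)=f(0)+VAx+\E[Vr(Z)\ee_x(Z)]+\eta(x),\qquad\|\eta(x)\|\le2\tau\sqrt{2\Lambda}.
\]
The affine part contributes at most $2m/\sqrt n$ by \eqref{eq:aff}, and $\eta$ contributes at most $2\tau\sqrt{2m\Lambda}$. By Cauchy--Schwarz and Lemma~\ref{lem}(b), the remaining part contributes at most
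\[
\tau\sqrt{2\Lambda}\;\E\Big\|\frac1n\sum_{i=1}^n\eps_i\ee_{x_i}\Big\|_{L^2}\le\tau\sqrt{2\Lambda}\sqrt{\frac{me^{1/\tau^2}}n}=\tau\sqrt{2m\Lambda}.\qedhere
\]
\end{proof}

This argument allows the smoothing error at $x_i$ to point exactly along $\eps_i$. To do better, we apply Lemma~\ref{lem}(a) at a point $y$ that is displaced against the noise vector, and we hide this displacement inside a standard Gaussian vector.

\begin{proof}[Proof of \eqref{eq:many}]
For $f=V\circ\Phi$, the map $(x,z)\mapsto Q(V)(\Phi(x)-\Phi(0),z)$ belongs to $\mD_{d+m}(\Lambda)$, and its first $m$ coordinates at $(x,0)$ are $f(x)-f(0)$. The constant $f(0)$ contributes at most $\sqrt{m/n}$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, and $\mD_d(\Lambda)=-\mD_d(\Lambda)$. It is thus enough to bound
\[
\mathcal G=\E\sup_{\Phi\in\mD_d(\Lambda),\ \Phi(0)=0}\frac1n\sum_{i=1}^n\langle\xi_i,\Phi(x_i)\rangle ,
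\]
where $d\ge m$, the $\xi_i\sim N(0,\Pi)$ are independent, and $\Pi$ projects $\R^d$ onto its first $m$ coordinates.

Put $\tau^2=6/\log n$ and $\theta^2=m_n/(8m)$. Let $\Pp_{x,\xi}$ be the law of three independent vectors
\[
U\sim N(x,\tau^2I),\qquad U'\sim N(x,2\tau^2I),\qquad\zeta\sim N(\theta\xi,\,I-\theta^2\Pi).
\]
Let $\Pp_x$ be the average of $\Pp_{x,\xi}$ over $\xi\sim N(0,\Pi)$. Under $\Pp_x$ the three vectors are still independent, and $\zeta$ is standard Gaussian. None of these laws depends on $\Phi$.

Given $\Phi$, let $O$ be a measurable choice of orthogonal polar factor of $A_\tau(U')$. Set $a=\Phi_{\sqrt3\tau}(0)$, $A=A_{\sqrt3\tau}(0)$ and
\[
Y=U-\tau O^\T\zeta,\qquad q=\tau\zeta+\Phi_\tau(Y)-a-AU,\qquad H=\langle\zeta,q\rangle .
\]
Then $H$ is a function of $(U,U',\zeta)$ of at most quadratic growth. It depends on $\Phi$, but not on $x$ or $\xi$.

\smallskip\noindent\emph{Step 1: a pointwise bound.}
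Apply Lemma~\ref{lem}(a) at scale $\sqrt2\tau$ with $y=x-\tau O^\T\zeta$. Using $\langle\zeta,w\rangle\le\tau\|\zeta\|^2/2+\|w\|^2/(2\tau)$, we get
\[
\langle\zeta,\Phi(x)-\Phi_{\sqrt2\tau}(y)\rangle\le\tau\|\zeta\|^2+2\Lambda\tau .
\]
Under $\Pp_{x,\xi}$, the conditional mean of $\Phi_\tau(Y)$ given $(U',\zeta)$ is $\Phi_{\sqrt2\tau}(y)$. Taking expectations yields
\begin{equation}\label{eq:point}
\theta\,\langle\xi,\Phi(x)-a-Ax\rangle\le\E_{x,\xi}H+2\Lambda\tau .
\end{equation}

\noindent\emph{Step 2: the mean of $H$.}
Under $\Pp_x$, the law of $Y$ given $U'$ is $N(x,2\tau^2I)$. Hence $Y$ and $U'$ are independent and identically distributed. The Jacobian of $q$ in the variable $\zeta$ is $\tau(I-A_\tau(Y)O^\T)$. Its trace is $\tau S$, where
\begin{equation}\label{eq:S}
S=\tfrac12\|A_\tau(Y)-O\|_F^2+\tfrac12\big(d-\|A_\tau(Y)\|_F^2\big).
\end{equation}
Let $N=\|A_\tau(Y)-A_\tau(U')\|_F$. Lemma~\ref{lem}(c) gives $0\le S\le N^2+6\Lambda$ and
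\[
\E_xN^2=2\big(\E_x\|A_\tau(Y)\|_F^2-\|A_{\sqrt3\tau}(x)\|_F^2\big)\le8\Lambda .
\]
By Lemma~\ref{lem}(d), $N$ is a $4\sqrt\Lambda$-Lipschitz function of the standard Gaussian vector $(Y-x,U'-x)/(\sqrt2\tau)$. By (G1), the variance of $N^2$ is at most $64\Lambda\,\E_xN^2$, so $\E_xN^4\le576\Lambda^2$. Together with (G2), applied conditionally on $(U,U')$, this gives
\begin{equation}\label{eq:mean}
\E_xH=\tau\,\E_xS\le14\Lambda\tau,\qquad(\E_xS^2)^{1/2}\le30\Lambda .
\end{equation}

\noindent\emph{Step 3: the norm of $H$ under $\Pp_0$.}
Write
\[
q=\tau(I-AO^\T)\zeta+\big(\Phi_\tau(Y)-a-AY\big).
\]
Since $A=\E_0[A_\tau(Y)\mid U']$, Jensen's inequality, \eqref{eq:S} and \eqref{eq:mean} give
\[
\E_0\|I-AO^\T\|_F^2\le\E_0\|I-A_\tau(Y)O^\T\|_F^2\le2\,\E_0S\le28\Lambda .
\]
The second summand of $q$ is the average over an independent $Z$ of $\Phi(Y+\tau Z)-a-A(Y+\tau Z)$, where $Y+\tau Z\sim N(0,3\tau^2I)$. Its second moment is at most $6\Lambda\tau^2$ by Lemma~\ref{lem}(b). Thus $\E_0\|q\|^2\le68\Lambda\tau^2$, and (G2) gives $\E_0(H-\tau S)^2\le96\Lambda\tau^2$. Therefore
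\begin{equation}\label{eq:norm}
\|H\|_{L^2(\Pp_0)}\le\tau\big(10\sqrt\Lambda+30\Lambda\big).
\end{equation}

\noindent\emph{Step 4: uniformity in $\Phi$.}
Let $\ell_{x,\xi}=\mathrm d\Pp_{x,\xi}/\mathrm d\Pp_0$. For $\|x\|\le1$, (G3) and (G4) give
\[
\E_\xi\|\ell_{x,\xi}\|_{L^2(\Pp_0)}^2=e^{3\|x\|^2/(2\tau^2)}(1-\theta^2)^{-m}\le n^{1/4}e^{2m\theta^2}\le\sqrt n .
\]
By independence, $\Delta=\frac1n\sum_i(\ell_{x_i,\xi_i}-\E_\xi\ell_{x_i,\xi})$ satisfies $\E\|\Delta\|_{L^2(\Pp_0)}\le n^{-1/4}$. We average \eqref{eq:point} over the sample and use \eqref{eq:mean} to obtain, for every $\Phi$,
\[
\frac\theta n\sum_{i=1}^n\langle\xi_i,\Phi(x_i)-a-Ax_i\rangle\le16\Lambda\tau+\|H\|_{L^2(\Pp_0)}\|\Delta\|_{L^2(\Pp_0)} .
\]
Here $\Delta$ does not depend on $\Phi$. Also $2\sqrt\Lambda\,n^{-1/4}\le\Lambda+n^{-1/2}$, and Lemma~\ref{lem}(a) gives $\|a\|\le\sqrt{6\Lambda}\,\tau\le3+3\Lambda/\log n$. With \eqref{eq:norm} and \eqref{eq:aff}, we conclude that
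\[
\mathcal G\le\frac\tau\theta\Big(51\Lambda+\frac5{\sqrt n}\Big)+\Big(3+\frac{3\Lambda}{\log n}\Big)\sqrt{\frac mn}+\frac m{\sqrt n}.
\]
Since $\tau/\theta=\sqrt{48m/(m_n\log n)}$ and $1\le m_n\le\log n$, this proves \eqref{eq:many}.
\end{proof}

\subsection{Matching lower bound}
Set
\[
\rho=\frac{\Lambda}{\sqrt{(\Lambda+m_n)\log n}} .
\]
\begin{theorem}\label{thm:lower}
We have $\RR(n,m,\Lambda)\ge m/\sqrt{m+n}$. Moreover, there are a width $d$, a sample, a coordinate projection $V$ and a single activation $\sigma\in\mD_d(\Lambda)$ such that the members of $\F_d(\Lambda)$ of the form $x\mapsto V\sigma(x+a)$, $a\in\R^d$, have Rademacher complexity $\gtrsim\sqrt m\min\{1,\rho\}$.
\end{theorem}
\begin{proof}
Take $\Phi=\mathrm{id}$ and $x_i=e_i\in\R^n$. The supremum over $V$ gives $\E\|M\|_*/n$, where $M$ is an $m\times n$ matrix of independent signs. By H\"older's inequality,
\[
mn=\E\|M\|_F^2\le(\E\|M\|_*)^{2/3}\big(\E\Tr[(MM^\T)^2]\big)^{1/3},
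\]
and $\E\Tr[(MM^\T)^2]=mn(m+n-1)$. This proves the first claim. For the second, let $P$ be the set of sign patterns $p=(p_1,\dots,p_n)$ with $p_i\in\{\pm1\}^m$.

\smallskip\noindent\emph{Case $m\le\log n$.}
Let $k=\lceil\log_2n\rceil$. By volume comparison, the unit ball of $\R^k$ contains points $u_1,\dots,u_n$ at mutual distances at least $1/2$. Choose $c_p\in\R^k$, $p\in P$, at mutual distances at least $3$. The function
\[
h(u)=\frac1{\sqrt m}\sum_{p\in P}\sum_{i=1}^n\Big(\frac14-\|u-c_p-u_i\|\Big)_+p_i
\]
is $1$-Lipschitz, because its summands are $1$-Lipschitz and vanish outside disjoint open balls. With $\alpha=\min\{\frac12,\frac\Lambda{4k}\}$ and $\beta=\min\{\frac12,\frac\Lambda{4m}\}$, define on $\R^k\times\R^m$ the coupling layer (cf.\ \cite{NICE})
\[
\sigma(u,z)=\big((1-\alpha)u,\ (1-\beta)z+\sqrt{\alpha\beta}\,h(u)\big).
\]
It is a bi-Lipschitz bijection, and $\det J_\sigma=(1-\alpha)^k(1-\beta)^m\ge e^{-2\alpha k-2\beta m}\ge e^{-\Lambda}$. For increments $\delta u,\delta z,\delta h$, Cauchy--Schwarz gives
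\[
\|(1-\beta)\delta z+\sqrt{\alpha\beta}\,\delta h\|^2\le(1-\beta)\|\delta z\|^2+\alpha\|\delta u\|^2 .
\]
As $(1-\alpha)^2+\alpha\le1$, we have $\sigma\in\mD_{k+m}(\Lambda)$. Let $V(u,z)=z$, $x_i=(u_i,0)$ and $f_p(x)=V\sigma(x+(c_p,0))$. Then $\|f_p(0)\|\le1$ and $f_p(x_i)=\frac14\sqrt{\alpha\beta/m}\,p_i$, so the complexity is at least $\frac14\sqrt{m\alpha\beta}$. If $\Lambda\le\log n$, then $\alpha\beta\gtrsim(\Lambda/\log n)\min\{1,\Lambda/m\}\ge\rho^2$. Otherwise $\alpha\beta\gtrsim1$.

\smallskip\noindent\emph{Case $m>\log n$.}
Now $\rho\le\Lambda/\log n$. In $\R^n\times\R^m\times\R^P$, let $w_{p,i}=(e_i,-p_i/\sqrt m,e_p)$, so that $\|w_{p,i}\|^2=3$. Put $\beta=2\log(8n)$, $\alpha=\min\{\frac1{12},\frac\Lambda{3\beta}\}$ and
\[
\phi(y)=\frac\alpha\beta\log\sum_{p,i}e^{\beta\langle w_{p,i},y\rangle},\qquad\sigma=(\mathrm{id}+\nabla\phi)^{-1}.
\]
Let $\lambda(y)$ be the probability vector proportional to the terms of this sum. Then $\nabla\phi$ is $\alpha$ times the mean of $w$ under $\lambda$, and $\nabla^2\phi$ is $\alpha\beta$ times its covariance. Hence $\|\nabla\phi\|\le\sqrt3\alpha$, $\nabla^2\phi\succeq0$ and $\Tr\nabla^2\phi\le3\alpha\beta\le\Lambda$. Thus $\sigma$ is a well-defined bi-Lipschitz bijection with Jacobian $(I+\nabla^2\phi)^{-1}$, and it belongs to $\mD_d(\Lambda)$.

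Let $V$ project onto the middle block, let $x_i=(e_i,0,0)$, and let $f_p(x)=V\sigma(x+(0,0,te_p))$ with $t$ large. The point $y=\sigma(e_i,0,te_p)$ satisfies $y=(e_i,0,te_p)-\nabla\phi(y)$. The gradient term changes each difference $\langle w_{p,i}-w_{p',j},y\rangle$ by at most $6\alpha\le\frac12$. This difference is therefore at least $\frac12$ if $p'=p$ and $j\ne i$, and at least $t-\frac12$ if $p'\ne p$. For large $t$,
\[
1-\lambda_{p,i}(y)\le ne^{-\beta/2}+n|P|e^{-\beta(t-1/2)}\le\tfrac14 .
\]
Since $f_p(x_i)=\alpha\sum_{p',j}\lambda_{p',j}(y)\,p'_j/\sqrt m$, we get $\langle p_i,f_p(x_i)\rangle\ge\alpha\sqrt m/2$. Also $\|f_p(0)\|\le\alpha$, and $\alpha\gtrsim\min\{1,\rho\}$.
\end{proof}

The smaller of $\sqrt{\Lambda/\log n}$ and $\Lambda/\sqrt{m_n\log n}$ is at most $\sqrt2\rho$. The two theorems and the bound $2\sqrt m$ thus give the main result.

\begin{corollary}\label{cor:law}
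For all $n\ge3$, $m\ge1$ and $\Lambda\ge0$,
\[
\RR(n,m,\Lambda)\asymp\sqrt m\,\min\Bigg\{1,\ \sqrt{\frac mn}+\frac{\Lambda}{\sqrt{(\Lambda+\min\{m,\log n\})\log n}}\Bigg\}.
\]
In particular, let $\Lambda\ge1$, let $\gamma>0$ be below a small absolute constant, and let $n(\gamma)$ be the sample size from which on $\RR(n,m,\Lambda)\le\gamma\sqrt m$. Then $\log n(\gamma)\asymp\Lambda/\gamma^2$ if $m\le\Lambda$, and $\log n(\gamma)\asymp\Lambda/\gamma$ if $\Lambda/\gamma\le m\le e^{\Lambda/\gamma}$.
\end{corollary}

\subsection{Bound for Sobolev final maps}
The final map of \cite{source} is nonlinear and may depend on all $d$ coordinates. It lies in the vector-valued RKHS of a kernel $\sum_tk_tM_t$ with radial $k_t$ and diagonal $M_t\succeq0$. The following assumption covers these kernels.

\begin{assumption}\label{ass}
The kernel is $K(y,y')=\operatorname{diag}(k_1(y-y'),\dots,k_m(y-y'))$, where each $k_j$ is a continuous, radial, positive definite function on $\R^d$.
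\end{assumption}
Denote the RKHS norm by $\|\cdot\|_K$, and define
\[
\kappa=\sum_{j=1}^mk_j(0),\qquad\varpi(r)^2=\sum_{j=1}^m\sup_{\|y\|\le r}2\big(k_j(0)-k_j(y)\big).
\]
The triangle inequality in the RKHS gives $\varpi(tr)\le(1+t)\varpi(r)$ for $t\ge0$.

\begin{theorem}\label{thm:sob}
Under Assumption~\ref{ass}, the class $\F=\{\mK_\Phi g:\|g\|_K\le B,\ \Phi\in\mD_d(\Lambda)\}$ satisfies
\[
\eR(\F)\lesssim B\Bigg(\sqrt{\frac\kappa n}+\varpi\bigg(\sqrt{\frac\Lambda{\log n}}\bigg)\Bigg).
\]
\end{theorem}
\begin{proof}
First let $m=1$ and $k(0)=1$. By Bochner's theorem, $k(y)=\E_\omega e^{\ii\langle\omega,y\rangle}$ for a random vector $\omega$. Set
\[
T(\Phi)^2=\frac1{n^2}\sum_{i,j}\eps_i\eps_jk(\Phi(x_i)-\Phi(x_j))=\E_\omega\Big|\frac1n\sum_i\eps_ie^{\ii\langle\omega,\Phi(x_i)\rangle}\Big|^2 .
\]
Let $\tau^2=4/\log n$ and $\delta^2=6\Lambda\tau^2$. We claim that
\begin{equation}\label{eq:T}
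\E\sup_{\Phi\in\mD_d(\Lambda)}T(\Phi)^2\lesssim\frac1n+\varpi(\delta)^2 .
\end{equation}

Following $\Phi$ by an isometry does not change $T(\Phi)$. We may therefore assume that $\Phi_\tau(0)=0$ and $A_\tau(0)\succeq0$. By Lemma~\ref{lem}(b,c), the map $r(z)=\Phi(\tau z)-\tau z$ has $\E\|r(Z)\|^2\le\delta^2$. With $h_\omega=\langle\omega,r(\cdot)\rangle\in L^2$, (G3) gives
\[
\langle\omega,\Phi_\tau(x)\rangle=\langle\omega,x\rangle+\langle h_\omega,\ee_x\rangle_{L^2}.
\]
For real $h\in L^2$, define
\[
\Xi(\omega,h)=\frac1n\sum_i\eps_ie^{\ii\langle\omega,x_i\rangle}\big(e^{\ii\langle h,\ee_{x_i}\rangle_{L^2}}-1\big),\qquad\text{so that } |\Xi|\le2 .
\]
Since $\|\Phi-\Phi_\tau\|\le\delta$ everywhere by Lemma~\ref{lem}(a),
\begin{equation}\label{eq:split}
T(\Phi)\le\varpi(\delta)+T(\mathrm{id})+\big(\E_\omega|\Xi(\omega,h_\omega)|^2\big)^{1/2},\qquad\E\,T(\mathrm{id})^2=\frac1n .
\end{equation}

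Fix $\omega$. The contraction principle \cite[Theorem~4.12]{LT} gives
$\E\sup_v|\sum_i\eps_i\varphi_i(v_i)|^4\le16\,\E\sup_v|\sum_i\eps_iv_i|^4$ for $1$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$, where $v$ ranges over a bounded subset of $\R^n$. We apply it to the real and imaginary parts of $\Xi$ and use $\|\ee_{x_i}\|_{L^2}^2\le n^{1/4}$:
\[
\E\sup_{\|h\|_{L^2}\le t}|\Xi(\omega,h)|^4\lesssim t^4\,\E\Big\|\frac1n\sum_i\eps_i\ee_{x_i}\Big\|_{L^2}^4\le3t^4n^{-3/2}.
\]
Let $E_\omega$ be the event that $\sup_{\|h\|_{L^2}\le t}|\Xi(\omega,h)|>t$ for some $t=2^{-j}\in[1/n,1]$. It does not depend on $\Phi$. By Markov's inequality and a union bound, its probability is $\lesssim n^{-3/2}\log n\lesssim1/n$. For every $h$,
\begin{equation}\label{eq:Xi}
|\Xi(\omega,h)|\le2\min\{1,\|h\|_{L^2}\}+\frac2n+2\cdot\mathbf 1_{E_\omega}.
\end{equation}

Finally, $\|h_\omega\|_{L^2}^2=\omega^\T\Sigma\omega$, where $\Sigma=\E\,r(Z)r(Z)^\T$ has trace at most $\delta^2$. If $\delta=0$, then $h_\omega=0$. Otherwise let $\eta\sim N(0,\Sigma)$. Since $\min\{1,u\}\le3(1-e^{-u/2})$ for $u\ge0$,
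\[
\E_\omega\min\{1,\|h_\omega\|_{L^2}^2\}\le3\,\E\big(1-k(\eta)\big)\le\tfrac32\varpi(\delta)^2\,\E(1+\|\eta\|/\delta)^2\le6\varpi(\delta)^2 .
\]
Together with \eqref{eq:split} and \eqref{eq:Xi}, this proves \eqref{eq:T}.

For general $m$, discard the zero kernels and let $T_j$ be the quantity $T$ for $k_j/k_j(0)$ and the signs $\eps_{ij}$. The reproducing property gives
\[
\frac1n\Big|\sum_i\langle\eps_i,g(\Phi(x_i))\rangle\Big|\le B\Big(\sum_jk_j(0)\,T_j(\Phi)^2\Big)^{1/2}.
\]
The theorem follows from Jensen's inequality and \eqref{eq:T}, applied to each $j$.
\end{proof}

For the Sobolev space $H^s(\R^d)$, put $\nu=s-d/2$. Fourier inversion of $(1+\|\omega\|^2)^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}e^{-u(1+\|\omega\|^2)}\,\mathrm du$ shows that its kernel is
\[
k(y)=k(0)\,\E\,e^{-\|y\|^2/(4G)},\qquad G\sim\mathrm{Gamma}(\nu,1).
\]
If every $k_j$ is a multiple of $k$, then $\varpi/\sqrt\kappa$ depends on $\nu$ only, and it tends to zero at the origin. For $\nu>1$ we have $\E G^{-1}=1/(\nu-1)$, and Theorem~\ref{thm:sob} becomes
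\[
\eR(\F)\lesssim B\sqrt\kappa\,\Bigg(\frac1{\sqrt n}+\sqrt{\frac{\Lambda}{(\nu-1)\log n}}\Bigg).
\]
For $m=1$ and $1\le\Lambda\le\log n$, this is sharp up to a factor depending on $\nu$. Indeed, use the first construction of Theorem~\ref{thm:lower} with $g(u,z)=k(u,z-1)-k(u,z+1)$ in place of $V$. Then $\|g\|_K\le2\sqrt\kappa$, and the formula for $k$ gives $g(u,z)\operatorname{sign}z\ge c_\nu\kappa|z|$ for $\|u\|,|z|\le1$, with $c_\nu>0$.

\subsection{Bound for injective and singular weight matrices}
We return to \eqref{eq:net} with arbitrary fixed widths. Let $\|W_l\|\le C_l$ and $J_{\sigma_l}\in\mW^{C_l',D_l'}$ almost everywhere. The activations may be learned along with the weights and biases. Put
\[
C=\prod_{l=1}^LC_l\prod_{l=1}^{L-1}C_l',\qquad\Lambda_\sigma=\sum_{l=1}^{L-1}\log\frac{(C_l')^{d_l}}{D_l'} .
\]

\begin{corollary}\label{cor:net}
Let the inputs have norm at most $R$.
\begin{enumerate}[(a)]
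\item Let $\F_{\mathrm{inj}}$ consist of the networks with $\det(W_l^\T W_l)^{1/2}\ge D_l>0$ and $\|g\|_K\le B$, where $K$ satisfies Assumption~\ref{ass} on $\R^{d_L}$. With $\Lambda_W=\sum_l\log(C_l^{d_{l-1}}/D_l)$,
\[
\eR(\F_{\mathrm{inj}})\lesssim B\Bigg(\sqrt{\frac\kappa n}+\varpi\bigg(CR\sqrt{\frac{\Lambda_W+\Lambda_\sigma}{\log n}}\bigg)\Bigg).
\]
\item The networks with weights of any rank, a linear $g$ of norm at most one, and $\|f(0)\|\le CR$ have Rademacher complexity at most $CR\cdot\RR(n,m,\Lambda_\sigma)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Regard each $\R^{d_l}$ as a coordinate subspace of $\R^{d_L}$. Extend $W_l$ by $C_l$ times an isometry from the orthogonal complement of its domain onto that of its range. Extend $\sigma_l$ by $C_l'$ times the identity. The composition $\widetilde\Phi$ agrees with $\Phi$ on $\R^{d_0}$, and $\widetilde\Phi(R\,\cdot)/(CR)\in\mD_{d_L}(\Lambda_W+\Lambda_\sigma)$. Apply Theorem~\ref{thm:sob} to the kernels $k_j(CR\,\cdot)$.

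(b) Append zero blocks of sizes $d_1,\dots,d_L$ to the input. Replace $W_l$ by $C_lQ(W_l/C_l)$, acting on the current state and the $l$-th zero block. By \eqref{eq:dil}, its first output block is $W_l$ applied to the state. The second output block is never read again. At each layer, multiply all idle coordinates by $C_l$ or $C_l'$, respectively. Every linear layer is now a multiple of an orthogonal matrix, so the rescaled composition lies in $\mD_d(\Lambda_\sigma)$ with $d=d_0+\dots+d_L$. The original $\Phi(x)$ is one block of its output.
\end{proof}

\begin{remark}\label{rem}
\leavevmode
\begin{enumerate}[(i)]
\item A matrix in $\mW^{C,D}$ contributes the factor $\max\{1,C\}^s/\sqrt D\ge(C^d/D)^{1/2}$ to the Sobolev Koopman bounds \cite{H24,M26}. At fixed accuracy, they and Corollary~\ref{cor:law} thus both ask for at least a power of $C^d/D$ samples. Without smoothness a power still suffices, but its exponent must grow as the accuracy improves. In particular, for fixed $\Lambda>0$, no width-independent bound for our class decays like a power of $n$.

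\item Let $\|W\|_F\le1$, and let $\psi$ be real-valued and $1$-Lipschitz with $\psi(0)=0$. The map
\[
(x,z)\mapsto\Big(\big(I-\tfrac12W^\T W\big)^{1/2}x,\ \tfrac12z+\tfrac12\psi(Wx)\Big)
\]
is a $1$-Lipschitz, bi-Lipschitz bijection with determinant at least $\frac12e^{-1/2}\ge e^{-2}$. By \eqref{eq:few}, the class of all $x\mapsto\psi(Wx)$ has complexity at most $4/\sqrt n+12/\sqrt{\log n}$. This removes the logarithm from the exponent in \cite[Theorem~2]{MS} and matches \cite[Theorem~1]{MS}.

\item It is essential to compare the largest norm with the smallest determinant. A pointwise bound on $\|J_\Phi\|^d/|\det J_\Phi|$, and hence on the condition number, is not enough. In $\R^{n+1}$, take $x_i=e_i$, signs $p_i$ and centers $c_i=e_i-p_ie_{n+1}/8$. On the ball of radius $3/8$ about $c_i$, let $\Phi$ send radius $r$ to $\min\{2r,\,r/2+3/16\}$, and let $\Phi$ be the identity elsewhere. All singular values of $J_\Phi$ lie in $[\frac12,2]$, and $\|J_\Phi\|^d/\det J_\Phi\le4$. Yet $\langle e_{n+1},\Phi(x_i)\rangle=p_i/8$ for every $n$.

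\item Corollary~\ref{cor:net} uses that the width changes only in linear layers. No analogous bound holds for all embeddings $\R^d\to\R^{d+1}$ with $\|J\|\le1$ and $\det(J^\T J)=1$. By the Nash--Kuiper theorem \cite{Nash,Kuiper}, such embeddings approximate $u\mapsto(u,h(u))/2$ uniformly, for every smooth $1$-Lipschitz $h$.

\item The activations of Theorem~\ref{thm:lower} are not elementwise, so that theorem neither confirms nor contradicts Remark~2(i) of \cite{source}. For a Leaky ReLU of fixed slope on every neuron, $\Lambda_\sigma$ is proportional to the number of neurons, and bounds that use the elementwise structure are far smaller than ours. Our results are informative when the total loss of volume is moderate. The second activation of Theorem~\ref{thm:lower} shows that such a layer can still be nonlinear in arbitrarily many coordinates.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec5}
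An upper bound on the norm of the Jacobian and a lower bound on its determinant imply generalization at a rate that depends on width and depth only through $C^d/D$. We have determined this rate up to absolute constants for every number of tasks, and extended the upper bound to Sobolev final maps and injective weights. Two questions remain open. The first is the exact rate at a prescribed width, since our lower bounds choose the width as a function of $n$ and $m$. The second is how the rate improves with each additional derivative of the activations, between the first-order setting studied here and the order $s>d/2$ of the Koopman bounds.

\end{document}
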